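# Beyond Quadratic Speedups for Local Motif Clustering in Locally Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two quantum algorithms that find a cluster of low motif conductance around a seed vertex without locating any instance of the motif. Both are fast when the cluster is small and *dense*, meaning that its motif volume is comparable to an a priori upper bound. The first applies to any fixed motif, not necessarily induced, in locally sparse graphs of maximum degree $d$. For constant cluster size, density and target conductance it takes time $\tilde O(\sqrt d)$. We prove that for every $c$ there is a fixed motif for which classical algorithms need time $\Omega(d^c)$ under the same assumptions. The second applies to motifs made of parallel paths, in regular graphs of constant degree, when the anchors are restricted to well-separated vertices whose neighbourhoods are trees. For a motif of logarithmic size it gives an unconditional exponential separation, $\operatorname{polylog} n$ against $\Omega(\sqrt{n/\log n})$.

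## 1 Introduction

Many relationships in a network are expressed by a pattern of edges. Benson, Gleich and Leskovec [BGL16] showed how to cluster a graph according to such a pattern, or *motif*. One weights each pair of vertices by the number of motif instances in which both are *anchor nodes*, and looks for sparse cuts in the resulting *motif graph*. In the local version [YBLG17], one is given a seed vertex and wants only the cluster around it.

The expensive step is to compute the weights. Cade, Labib and Niesen [CLN23] accelerated it with Grover search and quantum counting. They point out that their speedups are at most quadratic, and that speedups of this size are unlikely to be useful without much better hardware [BMN+21]. This raises the question of whether motif clustering admits larger ones.

As an example, consider a variant of their transaction network. An account splits a payment among its neighbours, which split it again, for $h$ rounds. Over $h$ further rounds the pieces are gathered into a second account. All the intermediaries also trade with unrelated parties. The two accounts are joined by many parallel paths, and so form a cluster for a motif made of such paths. We will see that a classical search needs $d^{\Omega(h)}$ steps to notice this, whereas the amplitudes of a quantum walk add up at the second account.

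In this paper we turn this effect into two worst-case algorithms, and prove that their speedups can be of any polynomial degree, and even exponential. The first algorithm treats an arbitrary fixed motif as a circuit built from the adjacency matrix, and is efficient for dense clusters in locally sparse graphs. The second treats long parallel paths between separated vertices with tree neighbourhoods, in regular graphs of constant degree. It rests on a method for counting shortest paths that needs no symmetry and no assumption on the spectrum. The separations concern the cluster around a seed, or the clustering of a short list of vertices. We claim no such speedup for partitioning all $n$ vertices.

**Organisation.** Section 2 fixes the model. Section 3 defines the problem and discusses earlier work, and Section 4 states the results. Section 5 reduces local clustering to approximating rows of the motif graph, and Section 6 computes these rows quantumly. Section 7 proves the classical lower bounds.

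## 2 Preliminaries

### 2.1 Notation

The input $G=(V,E)$ is a simple undirected graph with $V=[n]$, maximum degree at most $d$ and adjacency matrix $A$. We put $b=d-1$. A *ball* is the subgraph induced by the vertices within a given distance of a centre.

We call $G$ *$(R,\rho)$-sparse* if every ball of radius $R$ has spectral radius at most $\rho$. Suppose that a ball can be oriented with out-degrees at most $a$, as is the case when its arboricity is at most $a$. Its adjacency matrix is then $O+O^T$, where $O$ has row sums at most $a$ and column sums at most $d$. Its spectral radius is therefore at most $2\sqrt{ad}$.

### 2.2 Query and time complexity

As in [CLN23], quantum algorithms have coherent access to the degrees and to sorted adjacency lists. The run-time counts queries, gates and classical operations, and $\tilde O$ hides factors polylogarithmic in $n$ and in the other parameters. Subroutines are repeated a logarithmic number of times, so that all calls succeed together with probability at least $2/3$.

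Our lower bounds allow a classical algorithm to read an entire adjacency list in one query.

## 3 Local motif clustering

### 3.1 The motif graph

A motif $M$ is a connected graph on $s$ vertices, at least two of which are anchors. An *instance* is a subgraph of $G$ with marked anchors that is isomorphic to $M$. It need not be induced, and subgraphs with different edge sets count separately. We write $r(M)$ for the number of edges of $M$, with each bridge counted twice.

Our main example is $\Theta_{q,h}$, which consists of two anchors joined by $q$ internally disjoint paths of length $2h$. For $q=2$ it is an even cycle with opposite anchors.

We may restrict the anchors to a set $U\subseteq V$ of *terminals*, given by a membership oracle. The usual setting is $U=V$. For distinct $x,y\in U$, let $\mathcal A_{xy}$ be the number of instances whose anchors lie in $U$ and include $x$ and $y$. Put $\mathcal A_{xx}=0$. Strength, volume and conductance in the motif graph are

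$$\sigma_x=\sum_y\mathcal A_{xy},\qquad \operatorname{vol}(W)=\sum_{x\in W}\sigma_x,\qquad \Phi(W)=1-\frac{\sum_{x,y\in W}\mathcal A_{xy}}{\operatorname{vol}(W)} .$$

### 3.2 The local problem

Let $k\ge2$, $0<\phi\le1$ and $\nu>0$. An algorithm *solves local motif clustering with parameters $(k,\phi,\nu)$* if the following holds for every $S\subseteq U$ with $|S|\le k$, $\Phi(S)\le\phi$ and $\operatorname{vol}(S)\ge\nu$. Given any seed $u\in S$ outside an exceptional subset of volume at most $\operatorname{vol}(S)/4$, it outputs with probability at least $2/3$ a set $W\subseteq U$ with

$$u\in W,\qquad |W|\le 1+k/\phi,\qquad \Phi(W)\le16\sqrt{\phi\ln(44k)} .$$

This is the usual Cheeger-type guarantee for local clustering [ACL06].

### 3.3 Earlier work

The counting routine of [CLN23] estimates one nonzero weight to constant relative error in time $\tilde O(\sqrt{d^{s-2}/\mathcal A_{xy}})$. Liu, Gao, Ji and Ying [LGJY25] gave a quantum algorithm for sparsifying hypergraphs. Jiang and Peng [JP26] accelerated global and local triangle clustering through faster triangle listing. These methods search over individual instances or hyperedges. Schmidhuber and Zlokapa [SZ25] obtained up to quartic speedups over the best known classical algorithm for a different task, detection in hypergraph block models.

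The interference effect that we use originates in the welded trees of Childs et al. [CCD+03]. It has since given separations for property testing [BCG+20], stoquastic adiabatic computation [GHV21] and hierarchical graphs [BLH23]. Those algorithms are analysed on specially structured graphs. Here the motif weights themselves determine the amplitudes, however the paths are wired. Our lower bound follows the random-embedding method of [CCD+03]. The hard graphs resemble the decorated trees of [GHV21] and the glued trees of [AGS21].

Additive quantum estimates for matrix powers and tensor networks appear in [JW07, AL10]. Mingo and Speicher [MS12] wrote sums over bridgeless graphs as operator products. Our first algorithm combines these ideas with colour coding [AYZ95] and a truncation of the spectrum, which replaces $\|A\|$ by a local spectral radius.

## 4 Results

### 4.1 Algorithms and their run-times

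**Quantum via local sparsity.** In an $(R,\rho)$-sparse graph with $R\ge r(M)$, every strength is $O(\rho^{r(M)})$, as shown in Section 6.2. The *density* $\eta$ below measures volume against this bound.

**Theorem 1 (Any fixed motif).** *For every motif $M$ there is a constant $C$ with the following property. Let $0<\eta\le1$ and $\rho\ge\sqrt d$ be given, and suppose that $G$ is $(R,\rho)$-sparse for some $R\ge C\log(2k/(\phi\eta))$. Then a quantum algorithm solves local motif clustering with parameters $(k,\phi,\eta\rho^{r(M)})$ in time*

$$\tilde O(\sqrt d)\cdot\operatorname{poly}\big(k/(\phi\eta)\big).$$

*The exponents do not depend on $M$.*

For $\rho=O(\sqrt d)$, constant density is attainable when $M$ is obtained from a bridgeless multigraph by subdividing every edge once, with anchors among the original vertices. To see this, replace each subdividing vertex by $\lfloor d/s\rfloor$ copies. Such motifs include $\Theta_{q,h}$ for $q\ge2$. For motifs such as large cliques the density is always polynomially small in $d$, and we claim no advantage.

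**Quantum via shortest paths.** The constant factor in Theorem 1 grows at least exponentially with the motif. The next two results avoid this. Let $N_x(g)$ be the number of ordered pairs of non-backtracking walks of length $g$ that start at $x$ and share their final vertex. If $\operatorname{dist}(x,y)\ge2g$, then by Cauchy–Schwarz at most $\sqrt{N_x(g)N_y(g)}$ paths of length $2g$ join $x$ to $y$.

**Theorem 2 (Counting shortest paths).** *Fix $d\ge3$. Let $G$ be any $d$-regular graph, and let $x,y$ be vertices promised to be at distance at least $2g$. A quantum algorithm estimates the number of paths of length $2g$ between them to additive error $\epsilon\sqrt{N_x(g)N_y(g)}$ in time $\operatorname{poly}(g,1/\epsilon,\log n)$.*

**Theorem 3 (Long parallel paths).** *Fix $d\ge3$ and $2\le q\le d$, and let $M=\Theta_{q,h}$ with $h\ge2$. Suppose that $G$ is $d$-regular, that distinct terminals are at distance at least $2h$, and that the ball of radius $h$ around each terminal is a tree. Then, for $0<\eta\le1$, a quantum algorithm solves local motif clustering with parameters $(k,\phi,\eta b^{qh})$ in time $\operatorname{poly}(h,k,1/\phi,1/\eta,\log n)$.*

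In both theorems the degree of the polynomial depends on $d$. In Theorem 3 every instance is automatically induced, so the result also covers the structural motifs of [CLN23].

**Classical.** Consider the task of returning, with probability at least $2/3$, a set $W$ that contains the seed and has $\Phi(W)\le1/2$. The *cost* of a classical randomized algorithm is its number of queries plus $|W|$.

**Theorem 4 (Separations).** *Let $M=\Theta_{3,h}$.*

1. *Fix $h\ge2$, let $d\to\infty$ and take $U=V$. There is a family of $d$-regular inputs with $n=\operatorname{poly}(d)$ on which Theorem 1 applies with constant $k,\phi,\eta$ and performs this task in time $\tilde O(\sqrt d)$. The classical cost on this family is $\Omega(d^{h/2-1})$.*
2. *Fix $d=3$ and let $h\to\infty$. There is a family of inputs with $n=\Theta(2^h)$ and four terminals on which Theorem 3 applies with constant $k,\phi,\eta$ and performs this task in time $\operatorname{polylog} n$. The classical cost on this family is $\Omega(\sqrt{n/\log n})$. The same bounds hold for splitting the four terminals, given as a list, into the two components of the motif graph.*

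**Summary.** On these families we obtain the following bounds.

| Motif and input | Quantum time | Classical cost |
|---|---|---|
| Fixed $\Theta_{3,h}$, degree $d$, no restriction on anchors | $\tilde O(\sqrt d)$ | $\Omega(d^{h/2-1})$ |
| $\Theta_{3,h}$ with $h=\Theta(\log n)$, degree 3, four terminals | $\operatorname{polylog} n$ | $\Omega(\sqrt{n/\log n})$ |

In the first row, the bound of [CLN23] for estimating even the largest weight at the seed is $\tilde O(d^{3(h-1)/2})$.

### 4.2 Anchor nodes

Theorem 1 allows any number $p$ of anchors. Let $\Phi_M$ be the hypergraph conductance of [BGL16], in which each cut instance counts once. A cut instance contributes between $p-1$ and $p^2/4$ to the cut in the motif graph, and the two volumes differ by a factor $p-1$. Hence $\Phi_M\le\Phi\le(p/2)\Phi_M$, and Theorem 1 holds for $\Phi_M$ with adjusted constants.

## 5 Clustering from approximate rows

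A *$\tau$-row* of $x\in U$ consists of a number $\tilde\sigma_x$ and a vector $(\tilde{\mathcal A}_{xy})_y$, given by the list of its nonzero entries. We require $|\tilde\sigma_x-\sigma_x|\le\tau$ and $|\tilde{\mathcal A}_{xy}-\mathcal A_{xy}|\le\tau$ for all $y$. The following classical procedure is a version of personalized PageRank [ACL06] that tolerates these errors.

**Lemma 1.** *Let $\tau=\phi\nu/(5k^2)$. Given $\tau$-rows with at most $K\ge1$ nonzero entries each, local motif clustering with parameters $(k,\phi,\nu)$ can be solved using $O(Kk/\phi)$ rows and $\operatorname{poly}(Kk/\phi)$ arithmetic operations.*

*Proof.* Compute each row at most once, and put

$$\mathcal A'_{xy}=\max\{0,\min(\tilde{\mathcal A}_{xy},\tilde{\mathcal A}_{yx})-\tau\},\qquad \sigma'_x=\tilde\sigma_x+2\tau .$$

Then $\mathcal A'$ is symmetric, $\mathcal A_{xy}-2\tau\le\mathcal A'_{xy}\le\mathcal A_{xy}$, and $\sigma_x<\sigma'_x\le\sigma_x+3\tau$. Define $\operatorname{vol}'$ and $\Phi'$ from these quantities as in Section 3.1. Every set of positive volume has $\Phi\le\Phi'$.

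Set $\alpha=64\phi$ and run the following algorithm.

1. Start with $T=\{u\}$.
2. Let $f$ vanish outside $T$ and solve $(1+\alpha)\sigma'_xf_x-\sum_y\mathcal A'_{xy}f_y=\mathbf 1[x=u]$ for $x\in T$.
3. If some $y\notin T$ has $\sum_xf_x\mathcal A'_{xy}>1/(4k)$, add it to $T$ and return to step 2.
4. Output the nonempty level set $\{f\ge c\}$, $c>0$, that minimizes $\Phi'$.

*Size.* Consider a walk from $u$ that stops with probability $\alpha/(1+\alpha)$ before each move. A move from $x$ leads to $y$ with probability $\mathcal A'_{xy}/\sigma'_x$, and with the remaining probability the walk is lost. By step 2, the expected number of visits to $x$ before leaving $T$ is $(1+\alpha)\sigma'_xf_x$. The quantity in step 3 is therefore the probability of first leaving $T$ at $y$.

Each added vertex is thus visited with probability more than $1/(4k)$. The expected number of moves is at most $1/\alpha$, so $|T|\le1+4k/\alpha$. This gives the bounds on the output size and on the cost.

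*Good seeds.* Consider the same walk with weights $\max\{0,\mathcal A_{xy}-2\tau\}$ and strengths $\sigma_x+3\tau$. Its transition probabilities are no larger than ours, and they do not depend on the estimates. Let $e_x$ be the probability that it leaves $S$ or is lost when started at $x$.

Start it from the measure $\sigma_x+3\tau$ on $S$. By symmetry of the weights, the mass remaining in $S$ is always bounded by this measure. Ignoring stopping, each move therefore loses mass at most $\phi\operatorname{vol}(S)+5\tau k^2\le2\phi\operatorname{vol}(S)$. It follows that

$$\sum_{x\in S}\sigma_xe_x\le 2\phi\operatorname{vol}(S)/\alpha=\operatorname{vol}(S)/32 .$$

Call $x$ exceptional if $e_x>1/4$ or $\sigma_x<\operatorname{vol}(S)/(8k)$. Exceptional vertices carry at most a quarter of the volume of $S$.

From any other seed, our walk stays in $S$ until it stops with probability at least $3/4$. For the final set $T$, it first leaves $T$ at a vertex of $S$ with probability at most $1/4$. Hence

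$$\alpha\sum_{x\in S}\sigma'_xf_x\ge\tfrac12 . \tag{1}$$

*Conductance.* By step 2, $f$ attains its maximum at $u$, so every nonempty level set contains $u$. Let $B=\max_{c>0}c\operatorname{vol}'\{f\ge c\}$. Then $f_u\le B/\sigma'_u$. Since $\operatorname{vol}'(S)/\sigma'_u\le16k$,

$$\sum_{x\in S}\sigma'_xf_x\le\int_0^{B/\sigma'_u}\min\{\operatorname{vol}'(S),B/c\}\,dc\le B\ln(44k).$$

Together with (1), this gives $1/B\le128\phi\ln(44k)$.

Let $c$ attain $B$, and put $g=\min(f,c)$, $D'=\operatorname{diag}(\sigma')$ and $L'=D'-\mathcal A'$. The matrix $L'$ is a Laplacian plus a nonnegative diagonal matrix, so

$$g^TL'g\le g^TL'f\le g^T(L'+\alpha D')f=c,\qquad g^TD'g\ge cB .$$

The local Cheeger inequality [Chu07] states that a nonzero $g\ge0$ has a level set with $\Phi'\le\sqrt{2g^TL'g/g^TD'g}$. Here the diagonal part is viewed as edges to an extra vertex on which $g=0$. This bound is at most $\sqrt{2/B}\le16\sqrt{\phi\ln(44k)}$, and level sets of $g$ are level sets of $f$. ∎

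## 6 Quantum local motif clustering

### 6.1 Preliminaries

A circuit *block-encodes* an operator if it applies that operator when its ancillas start and end in $|0\rangle$. Amplitude estimation [BHMT02] finds a real entry of the operator to error $\epsilon$ with $O(1/\epsilon)$ uses of the circuit. We also need the following standard tool.

**Lemma 2 ([Sze04, Chi10, HHL09]).** *Let $F:[-d,d]\to[-1,1]$ be $L$-Lipschitz. An operator within $\epsilon$ of $F(A)$ can be block-encoded in time $\tilde O(1+dL/\epsilon)$, plus the cost of evaluating $F$ reversibly.*

Concretely, binary search in the sorted lists implements a quantum walk with eigenphases $\pm\arccos(\lambda/d)$, where $\lambda$ ranges over the eigenvalues of $A$. One estimates the phase, rotates an ancilla according to $F$, and undoes the estimation.

### 6.2 Motif clustering via local sparsity

We work with registers that hold vertices. A *copy* is the isometry $|y\rangle\mapsto|y,y\rangle$, and a *merge* is its adjoint.

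**Lemma 3.** *Let $a$ be a vertex of $M$, and let a set $I_w\subseteq V$ be given for each vertex $w$ of $M$. Consider the homomorphisms $\iota:M\to G$ with $\iota(a)=x$ and $\iota(w)\in I_w$ for all $w$. Their number equals $\langle x|O|x\rangle$, where $O$ is a product of $r(M)$ applications of $A$ to single registers, $O(r(M))$ copies and merges, and the projectors onto the sets $I_w$.*

*Proof.* Double every bridge, which does not change the homomorphisms. The resulting multigraph is bridgeless. It can therefore be built from the single vertex $a$ by adding *ears* [Rob39], that is, paths whose interior vertices are new and whose endpoints, possibly equal, are old.

Expand $\langle x|O|x\rangle$ as a sum over histories of basis states. We maintain a bijection between the histories of nonzero amplitude, each of which has amplitude one, and the homomorphisms of the part built so far that send $a$ to $x$. Each vertex $w$ has a *location*, namely a time and a register at which the history holds $\iota(w)$. We begin with the empty product.

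To add an ear $w_0,\dots,w_j$, orient it so that the location of $w_0$ is not later than that of $w_j$. At the location of $w_0$, copy into a new register and apply $A$ to that register $j$ times. This creates locations for $w_1,\dots,w_{j-1}$. Leave the register idle until the location of $w_j$, and merge it there.

A new history is an old history together with a walk of length $j$ from $\iota(w_0)$ to $\iota(w_j)$, as required. When all ears have been added, insert the projector onto $I_w$ at the location of each $w$. ∎

Write $r=r(M)$. Every register stays within distance $r$ of $x$. In an $(R,\rho)$-sparse graph, $\|A\psi\|\le\rho\|\psi\|$ for every $\psi$ supported within distance $R-1$ of $x$. For $R\ge r$ the count in Lemma 3 is therefore at most $\rho^r$, and $\sigma_x\le s^2\rho^r$.

The norm of $A$ may still be as large as $d$. The next lemma shows that its large eigenvalues can be ignored.

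**Lemma 4.** *Fix $M$ and let $0<\epsilon\le1$. Suppose that $G$ is $(R,\rho)$-sparse, with $\rho\ge\sqrt d$ and $R\ge C\log(2/\epsilon)$ for a large enough constant $C$. Given membership tests for the sets $I_w$, the number of injective homomorphisms in Lemma 3 can be estimated to error $\epsilon\rho^r$ in time $\tilde O(\sqrt d/\epsilon^2)$.*

*Proof.* Let $c\in[s,2s)$ be a power of two. Colour $V$ with $c$ colours by an $s$-wise independent uniform hash function with a seed of $O(s\log n)$ bits. Give each motif vertex $w$ its own colour, and intersect $I_w$ with that colour class.

A homomorphism that is not injective never survives, and an injective one survives with probability $c^{-s}$. Preparing and unpreparing a uniform superposition over seeds averages the amplitude over the colourings. If we use $A/(2\rho)$ in place of $A$, the averaged amplitude is the desired count divided by $c^s(2\rho)^r$.

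Let $F(\lambda)$ be $\lambda/(2\rho)$ clipped to $[-1,1]$. For every integer $t\ge1$,

$$|F(\lambda)-\lambda/(2\rho)|\le(|\lambda|/(2\rho))^t .$$

If $R\ge r+t$ and $\psi$ is supported within distance $r$ of $x$, it follows that

$$\|(F(A)-A/(2\rho))\psi\|\le\frac{\|A^t\psi\|}{(2\rho)^t}\le2^{-t}\|\psi\|. \tag{2}$$

The same bound holds in the presence of other registers.

Replace the factors $A/(2\rho)$ by $F(A)$ one at a time, starting with the last one applied. At each replacement the incoming state is that of the original product, so it has norm at most one and the support required in (2). All later factors are contractions. The amplitude therefore changes by at most $r2^{-t}$ in total.

We need the amplitude to error $\epsilon_0=\epsilon/(c^s2^r)$. Choose $t$ with $r2^{-t}\le\epsilon_0/3$. Implement each $F(A)$ to error $\epsilon_0/(3r)$ by Lemma 2, in time $\tilde O(\sqrt d/\epsilon)$. Then estimate the amplitude to error $\epsilon_0/3$. ∎

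*Proof of Theorem 1.* Each instance arises from the same number of injective homomorphisms, namely the number of automorphisms of $M$ that preserve its anchor set. Sum Lemma 4 over ordered pairs of distinct anchors, sending the first to $x$, the second into a set $I$, and all anchors into $U$. This estimates $\sum_{y\in I}\mathcal A_{xy}$.

Take $\tau$ as in Lemma 1, with $\nu=\eta\rho^r$. Choose $\epsilon=\Theta(\phi\eta/k^2)$ so that these estimates have error at most $\tau/4$. The choice $I=V$ gives $\tilde\sigma_x$.

To find the large entries, bisect $[n]$ repeatedly and keep an interval only if its estimate is at least $3\tau/4$. A discarded interval has weight less than $\tau$. A kept interval has weight at least $\tau/2$, so at most $2\sigma_x/\tau=O(1/\epsilon)$ intervals are kept on each level. The surviving singletons form a $\tau$-row with $O(1/\epsilon)$ entries, computed in time $\tilde O(\sqrt d/\epsilon^3)$. Now apply Lemma 1. ∎

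### 6.3 Motif clustering via shortest paths

Let $G$ be $d$-regular, and let $\operatorname{dist}(x,y)\ge2g$. The number of paths of length $2g$ from $x$ to $y$ is $X_{xy}=(A^{2g})_{xy}$. Eigenvalues outside $[-2\sqrt b,2\sqrt b]$ may contribute heavily to this entry even when their eigenvectors have exponentially small overlap with $x$ and $y$. However, all lower powers of $A$ vanish at $(x,y)$. We can use this freedom to cancel the unwanted contribution.

Let $C_j$, for $j\ge1$, be the monic polynomial with $C_j(z+1/z)=z^j+z^{-j}$. For $1\le m<g$ define

$$P(\lambda)=(\lambda^2/b-4)^m\,C_{2g-2m}(\lambda/\sqrt b).$$

Let $\bar P$ agree with $P$ on $[-2\sqrt b,2\sqrt b]$ and vanish elsewhere.

**Lemma 5.** *The function $\bar P/(2\cdot4^m)$ is bounded by one and is $O(g^2)$-Lipschitz. Moreover,*

$$\big|X_{xy}-b^g\,\bar P(A)_{xy}\big|\le2e^{-2m/b}\sqrt{N_x(g)N_y(g)} .$$

*Proof.* On $[-2\sqrt b,2\sqrt b]$ we have $|P|\le2\cdot4^m$, and $P$ vanishes at both endpoints. Markov's inequality for derivatives of polynomials gives the Lipschitz bound.

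The polynomial $b^gP$ is monic of degree $2g$, and $(A^j)_{xy}=0$ for $j<2g$. Hence $X_{xy}=b^gP(A)_{xy}$.

Let $p_g$ be the polynomial for which $p_g(A)$ counts non-backtracking walks of length $g$, so that $N_x(g)=\|p_g(A)|x\rangle\|^2$. We have $p_1=\lambda$, $p_2=\lambda^2-d$ and $p_{j+1}=\lambda p_j-bp_{j-1}$ for $j\ge2$. With $\lambda=\sqrt b(z+1/z)$, induction gives

$$p_g(\lambda)=b^{g/2}\Big(z^g+z^{-g}+(1-1/b)\sum_{i=1}^{g-1}z^{g-2i}\Big).$$

If $2\sqrt b<|\lambda|\le d$, we may take $z$ real with $1<|z|\le\sqrt b$. All terms above then have the same sign, so $p_g(\lambda)^2\ge b^gz^{2g}$. Also $\lambda^2/b-4=z^2(1-z^{-2})^2$. Therefore

$$b^g|P(\lambda)|\le2b^gz^{2g}(1-1/b)^{2m}\le2e^{-2m/b}p_g(\lambda)^2 .$$

Expand $b^g(P-\bar P)(A)_{xy}$ in an eigenbasis of $A$, use this bound, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Assume $\epsilon\le1$ and take $m=\lceil(b/2)\ln(4/\epsilon)\rceil$, so that $4^m=\operatorname{poly}(1/\epsilon)$. If $m\ge g$, the ball of radius $2g$ around $x$ has size $\operatorname{poly}(1/\epsilon)$ and we count directly. Otherwise, use Lemma 2 and amplitude estimation to find $\bar P(A)_{xy}$ to error $\epsilon/2$. Since $N_x(g),N_y(g)\ge b^g$, Lemma 5 gives the claim. ∎

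*Proof of Theorem 3.* We compute a row of a terminal $x$. For another terminal $y$, let $X_{xy}$ count the paths of length $2h$ from $x$ to $y$. These are shortest paths.

*Instances.* Two such paths can meet only at equal positions. Since the balls of radius $h$ around $x$ and $y$ are trees, they are internally disjoint exactly when their first edges differ and their last edges differ. Thus

$$\mathcal A_{xy}=\frac1{q!}\sum\ \prod_{i=1}^q(A^{2h-2})_{x_iy_i}, \tag{3}$$

where the sum is over ordered tuples of distinct neighbours $x_i$ of $x$ and distinct neighbours $y_i$ of $y$. A chord would join positions that differ by at most one, and would close a cycle in one of the two balls. So every instance is induced.

Each pair $x_i,y_i$ is at distance at least $2h-2$, and $N_{x_i}(h-1)=N_{y_i}(h-1)=db^{h-2}$. By Theorem 2 and (3), we can estimate $\mathcal A_{xy}$ to error $\epsilon'b^{qh}$ in time $\operatorname{poly}(h,1/\epsilon',\log n)$.

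*Small entries.* A path is determined by its midpoint and its endpoint $y$. There are $db^{h-1}$ possible midpoints. Each neighbour of a midpoint is within distance $h-1$ of at most one terminal, so $\sum_yX_{xy}\le2db^h$.

Let $\epsilon\le1/3$, and call $y$ *light* if $X_{xy}<3\epsilon b^h$. Since $\mathcal A_{xy}\le X_{xy}^q$ and $q\ge2$, the light terminals have total weight at most $6d\epsilon b^{qh}$.

*Large entries.* Choose $m$ as in the preceding proof. If $m\ge h$, compute the row directly. Otherwise take $g=h$, and block-encode $\bar P(A)/(2\cdot4^m)$ to error $\epsilon/(2\cdot4^m)$. Apply this circuit to $|x\rangle$ and measure.

Every terminal $y$ has $N_y(h)\le2b^h$. By Lemma 5, each terminal that is not light appears with probability at least $(\epsilon/(2\cdot4^m))^2$. After $K=\tilde O(\operatorname{poly}(1/\epsilon))$ trials we have seen all of them.

Estimate the weight of every terminal $y\ne x$ that was seen, using $\epsilon'=\epsilon/K$. The resulting row has total error $O(\epsilon b^{qh})$, so its sum also estimates $\sigma_x$. Taking $\epsilon=\Theta(\phi\eta/k^2)$ and applying Lemma 1 completes the proof. ∎

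## 7 Classical lower bounds

### 7.1 The hard graphs

Let $d\ge3$, $h\ge2$ and $D\ge3$, and put $N=db^{h-1}$. Consider two trees, in which each root has $d$ children and each other vertex has $b$ children, except as stated.

- The first has root $u$ and depth $h+D$. Its $N$ *middle* vertices, at depth $h$, have $d-2$ children and one free half-edge each. Its *boundary* vertices, at depth $h+D$, have $b$ free half-edges in place of children.
- The second has root $v$ and depth $h-1$. Its deepest vertices have $b$ free half-edges in place of children, which makes $N$ in total.

Join the middle vertices to the second tree by a uniformly random perfect matching of these half-edges, called the *weld*. The *core* is the subgraph induced by the second tree and the first tree down to depth $h$. Take a second, independent copy of this construction, with roots $u'$ and $v'$. Let $\mathcal F$ be the forest formed by the four trees.

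Let $B_i$ be the set of boundary vertices below the $i$-th child of $u$ or of $u'$. Then $|B_i|=2(d-2)b^{h+D-2}\ge N$. For each $i<j$, add an independent uniformly random perfect matching between $B_i$ and $B_j$. Call these edges *background* edges.

The result is a simple $d$-regular graph. We name its vertices by a uniformly random bijection with $[n]$.

**Lemma 6.** *Suppose that a deterministic algorithm is given the names of some of the roots and makes $Q\ge1$ queries. Each query returns a whole neighbourhood and says whether the queried vertex is a root. There is a $\delta=O((h+D)d^2Q^2/N)$ such that:*

1. *the algorithm sees the name of another root with probability at most $\delta$;*
2. *its transcript is within total variation distance $\delta$ of a distribution that depends on the given roots only through their number.*

*Proof.* We may assume that $\delta<1$ and that no query is repeated.

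*An ideal experiment.* The given names are random. A query returns the parent of the queried name, if it has one, together with uniformly random unseen names, for a total of $d$. Only the given names are declared to be roots. The given names have no parent, and neither does a name that is queried before it has been seen. The names seen form a forest $T$ with $t\le4+(d+1)Q$ nodes.

Afterwards, sample a map $\psi$ from $T$ to the vertices of $\mathcal F$. Given names go to their roots, and other parentless nodes go to uniformly random vertices. The children of a node are assigned in random order to the half-edges at its image, excluding the half-edge by which the node was reached. A half-edge of $\mathcal F$ leads along its edge. A free half-edge leads to an independent uniformly random half-edge on the other side of its matching.

Call the outcome *good* if $\psi$ is injective and sends no further node to a root. For a good outcome, the real experiment produces the same transcript, placement of names and pairs of half-edges with probability at least

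$$\frac{(n-t)!}{n!}\prod_e\frac1{N_e}.$$

Here $e$ ranges over the matching edges used, and $N_e$ is the size of the matching that contains $e$. The ideal probability is at most this number. Indeed, the random names and orders together contribute $1/(n-i)$ for the $(i+1)$-st node, except that a parentless node chosen by the algorithm contributes $1/n$. It therefore suffices to bound the ideal probability of a bad outcome, for each fixed $T$.

*Bad outcomes.* The *entry* of a node is its nearest ancestor, possibly itself, that is parentless or was reached through a matching. It lies at most $2(h+D)$ steps above the node.

Fix a node $\beta$ and an ancestor $\gamma$ that lies $i\ge0$ steps above it and is not a given name. Let $x$ be a vertex determined by the choices outside the subtree of $\gamma$. We claim that

$$\Pr[\gamma\text{ is the entry of }\beta\text{ and }\psi(\beta)=x]\le4/N. \tag{4}$$

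At most $2b^i$ paths of length $i$ in $\mathcal F$ end at $x$. Each is followed from its first vertex with probability at most $b^{-i}$. Condition on the outside choices, and suppose that they make $\gamma$ an entry. Then $\psi(\gamma)$ takes each value with probability at most $1/N$, unless $\gamma$ is reached along the weld from a middle vertex. In that case the bound is $b/N$, but that case has probability at most $1/b$. This proves (4).

Distinct nodes with the same entry have distinct images, because $\mathcal F$ is a forest. So do nodes whose entries are different given names. For every other pair, one of the two nodes has an entry that is neither a given name nor an ancestor of the other node. Apply (4) with $x$ equal to the image of that other node.

A node can reach a further root only if its entry is not a given name, so (4) covers this event too. The probability of a bad outcome is thus at most $4(t^2+4t)(2h+2D+1)/N$. ∎

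### 7.2 Their motif graphs

Let $M=\Theta_{3,h}$. The four roots satisfy the hypotheses on terminals in Theorem 3. There are $N$ paths of length $2h$ from $u$ to $v$, and each edge at either root lies on $N/d$ of them. The same holds for $u'$ and $v'$.

**Lemma 7.** *Fix $h\ge2$ and an integer $R\ge2h$, put $D=4R+3$, and take $U=V$. With probability $1-o(1)$ as $d\to\infty$:*

1. *the graph is $(R,2\sqrt{2d})$-sparse;*
2. *both $\mathcal A_{uv}$ and $\mathcal A_{u'v'}$ equal $(1/6+o(1))d^{3h}$;*
3. *all other pairs have total weight $o(d^{3h})$.*

*Proof.* Consider connected subgraphs that avoid the cores, have at most $4R+2$ edges, and have exactly two independent cycles. Each has a spanning tree that omits two background edges. Expose that tree from a starting vertex, for which there are $O(nd^{4R})$ choices. Each omitted edge is then present with conditional probability $O(1/|B_1|)$. Since $n=O(d|B_1|)$, the expected number of these subgraphs is $O(d^{4R+1}/|B_1|)=o(1)$. Assume that there are none.

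A ball of radius $R$ that contains a background edge avoids the cores. It has at most one cycle, since two extra edges and their paths to the centre in a breadth-first tree would form an excluded subgraph. In any other ball, orient tree edges towards the roots and weld edges away from the middle vertices. In both cases there is an orientation with out-degrees at most two, which proves (1).

For (2), the number of ordered triples of paths with distinct first edges and distinct last edges lies between $N(N-2N/d)(N-4N/d)$ and $N^3$.

For (3), an instance that uses a background edge would be an excluded subgraph. Every other instance lies in a core, because the remaining edges form pendant trees.

Give each core vertex its distance to the nearer root as its depth. A layer of depth $j$ has $\Theta(d^j)$ vertices. After each layer is relabelled at random, the parent maps between consecutive layers are independent and uniform among maps with equal fibres. Any fixed set of at most $6h$ potential edges is therefore present with probability $O(\prod_e d^{-j_e})$, where $e$ joins depths $j_e$ and $j_e+1$.

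Fix a layer, of depth $j(w)$, for each motif vertex $w$. An edge $e=ww'$ has $j_e=(j(w)+j(w')-1)/2$. The expected number of instances with these layers is thus $O(d^{\,\xi})$, where

$$\xi=3h+\sum_wj(w)\Big(1-\frac{\deg_M(w)}2\Big).$$

The anchors have degree three and all other vertices have degree two. Unless both anchors are roots, $\xi\le3h-1/2$. There are $O(1)$ choices of layers, so Markov's inequality proves (3). ∎

### 7.3 Run-time comparisons

*Proof of Theorem 4.* In both parts take the seed $u$, the set $S=\{u,v\}$, and the parameters $k=2$ and $\phi=10^{-4}$. The guarantee of Section 3.2 is then smaller than $1/2$. In both parts $u$ carries a fraction $1/2-o(1)$ of the volume of $S$, so it is not exceptional.

For the lower bounds we fix the random choices of the classical algorithm by averaging. We may also assume that it queries every vertex that it outputs.

*Part 1.* Let $\rho=2\sqrt{2d}$ and $\eta=8^{-3h}/4$. Choose an integer $R\ge2h$ as required by Theorem 1. It depends only on $h$. The family consists of the graphs that satisfy Lemma 7, under all namings.

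For large $d$ we have $\Phi(S)\le\phi$ and $\operatorname{vol}(S)\ge\eta\rho^{6h}$. Since $r(M)=6h$, Theorem 1 gives time $\tilde O(\sqrt d)$.

A set that contains $u$ and no other root has volume $\Omega(d^{3h})$ and internal weight $o(d^{3h})$. Its conductance is $1-o(1)$. A successful classical algorithm must therefore find another root. By Lemma 6 its cost is $\Omega(\sqrt N/d)=\Omega(d^{h/2-1})$.

*Part 2.* Take $d=D=3$, so that $n=\Theta(2^h)$, and let $U$ consist of the four roots. The motif graph has only the edges $uv$ and $u'v'$.

Classify the paths from $u$ to $v$ by their first and last edges. This gives a $3\times3$ matrix whose row and column sums all equal $2^{h-1}$. By Birkhoff's theorem, some permutation selects three entries that are each at least $2^{h-1}/6$. By (3), $\mathcal A_{uv}\ge2^{3h}/12^3$, and likewise for $u'v'$.

Theorem 3 now applies with $\eta=12^{-3}$ and gives time $\operatorname{poly}(h)$. The rows computed in its proof also identify the two components from a list of the terminals.

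Classically, a set of conductance less than one must contain a second root. By Lemma 6, finding one costs $\Omega(\sqrt{2^h/h})$. If instead the four roots are given in random order, the second part of Lemma 6 shows that they are paired correctly with probability at most $1/3+\delta$. This gives the same bound. ∎

## 8 Conclusion

The quadratic speedups of [CLN23] are not the limit for motif clustering. For small dense clusters in locally sparse graphs, fixed motifs already give provable speedups of arbitrarily large degree. For parallel paths of logarithmic length between separated terminals with tree neighbourhoods, the speedup is exponential in cubic graphs.

Our algorithms slow down polynomially as the density falls, and we do not know how often real networks meet their assumptions. Theorem 1 does not treat induced instances, and its scale $\rho^{r(M)}$ cannot be attained by every motif. It would be interesting to reach the true maximum weight for each motif, and to extend Theorem 2 to irregular graphs.
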